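\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Complexity of Last-Iterate Equilibrium Learning\\ in Asymmetric Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
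\maketitle

\begin{abstract}
We consider last-iterate learning in atomic congestion games without symmetry, where players observe noisy costs and exact loads on the resources they use. The goal is to keep the maximum deviation gain below $\poly(N)\,t^{-\alpha}$ in all rounds $t$ with high probability, where $N$ is the size of the game. In symmetric games with strictly increasing latencies, consensus regularization achieves this for every $\alpha<1/3$.
We prove that in general games a polynomial-time learner achieves it for some $\alpha>0$ if and only if $\NP=\RP$, even though an $\varepsilon$-equilibrium can be found in time $\poly(N,1/\varepsilon)$. The obstacle is purely computational: with an $\NP$ oracle, decentralized players attain the optimal rate $\widetilde O(t^{-1/2})$.
For latencies of degree $d$, the best exponent attainable in polynomial time is exactly $1/(d+3)$ unless $\NP=\RP$. The lower bounds hold for centralized learners on acyclic networks with strictly increasing latencies.
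\end{abstract}

\section{Introduction}

A congestion game describes players who compete for resources that become more expensive as they are shared. Routing is the standard example: the resources are the edges of a network, and each player needs a path from her origin to her destination. The potential of \citet{rosenthal} shows that a pure Nash equilibrium exists. Finding one is PLS-complete~\citep{fabrikant}, and finding a mixed equilibrium to high precision is CLS-complete~\citep{babichenko,anagnostides}. These barriers disappear at the precision relevant to learning. If latencies lie in $[0,1]$, then polynomially many improvement steps lead to a profile where no player can gain more than a given inverse polynomial.

When the latencies are unknown, the players have to estimate them by playing. Several algorithms guarantee that exploitability, averaged over the rounds, decays at a polynomial rate with constants polynomial in the size of the game~\citep{cui,panageas,dadi}. Such a guarantee allows play to leave the neighborhood of equilibrium again and again.

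\citet{michou} recently obtained a last-iterate guarantee for symmetric games. They add a consensus penalty that makes the potential strongly convex, and prove that the profile played in round $t$ has expected exploitability $O(t^{-1/3})$. Their analysis also controls the whole trajectory: with high probability, all rounds obey this rate up to a logarithmic factor (see Section~\ref{sec:model}).

Their argument needs all players to have the same strategy set, which in a network means a single origin and destination. This raises the question of whether symmetry is a requirement of the method or of the problem. Can efficient learners in an arbitrary congestion game approach equilibrium at a polynomial rate and stay there?

\paragraph{Contribution and techniques.}
We show that they can if and only if $\NP=\RP$ (Theorem~\ref{thm:main}). We also determine the attainable rates. Say that a learner has \emph{uniform exponent} $\alpha$ if, with high probability, its exploitability is at most $\poly(N)\,t^{-\alpha}$ in every round $t$. Assuming $\NP\ne\RP$, the supremum of the attainable exponents is as follows.
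\begin{center}
\begin{tabular}{lcc}
\hline
Latencies & Polynomial time & Polynomial time with an $\NP$ oracle\\
\hline
affine & $1/4$ & $1/2$\\
degree $d\ge1$ & $1/(d+3)$ & $1/2$\\
arbitrary & no positive exponent & $1/2$\\
\hline
\end{tabular}
\end{center}
In particular, the exponent $1/3$ of the symmetric case is out of reach already for affine routing games. The upper bounds (Theorems~\ref{thm:oracle} and~\ref{thm:degree}) are attained by players who see only their own feedback. The lower bound (Theorem~\ref{thm:hard}) applies to a coordinator who sees all feedback and controls all players. It also survives many exceptional rounds. Above the threshold in the table, an efficient learner must violate the bound $\poly(N)\,t^{-\alpha}$ in about $t^{2\alpha}$ of the first $t$ rounds in the worst case. This is the number that direct exploration of all latencies would use (Proposition~\ref{prop:exceptions}).

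The hardness cannot come from finding approximate equilibria, which is easy. It comes from having to choose now an equilibrium from which later ones can be learned. We build a game with many obvious equilibria and a hidden region that encodes the solution of an $\NP$ search problem. A perturbation of the latencies, too small to be detected for a long time, destroys all equilibria outside this region. To play accurately inside the region, the learner needs a latency value that it can rarely observe from outside. A learner that enters late therefore enters with a large error. To be safe it must enter before the perturbation is detectable, and so it must solve the search problem unaided.

The oracle algorithm maintains a set of profiles of nearly equal potential from which no deviation leads substantially downhill. The difficulty is that comparing two such profiles may require latencies at loads that no profile in the set produces. We observe that a missing load disconnects the set, so one side can be discarded.

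\subsection{Related work}

\paragraph{Learning under congestion feedback.}
Our feedback model combines the stochastic costs of \citet{cui} with the observed loads of \citet{michou}. \citet{cui} give a centralized algorithm with cumulative exploitability $\widetilde O(\sqrt T)$. Like ours, it estimates each latency separately at each load, and like our algorithm for polynomial latencies, it runs improvement steps in the estimated game. Decentralized bounds on averaged exploitability appear in that paper and in \citet{panageas} and \citet{dadi}. Our lower bound shows that no efficient procedure can convert such bounds into uniform ones unless $\NP=\RP$.

\paragraph{Last-iterate guarantees.}
In potential games, \citet{heliou} prove asymptotic convergence from payoff observations, and \citet{etesami} gives a high-probability bound at a prescribed terminal time. Uniform guarantees were studied for a single learner by \citet{liu}. They show that elimination algorithms~\citep{evendar} attain the exponent $1/2$ up to logarithms and that no larger exponent is possible. Our oracle algorithm is of this type. For zero-sum games with bandit feedback, last-iterate rates and information-theoretic limits are studied by \citet{cai}, \citet{fiegel}, and \citet{hait}. To our knowledge, no computational lower bound for last-iterate learning was known in congestion games. Our decentralized implementation borrows the idea of signaling through collisions from multiplayer bandits~\citep{boursier}.

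\paragraph{Complexity of equilibria and dynamics.}
Deciding whether an equilibrium with a prescribed property exists is often $\NP$-hard~\citep{gilboa}, as is deciding whether a degenerate stationary point is a local minimum~\citep{murty}. The flat region of our potential is in the spirit of the latter result. In our problem, however, the learner may choose any equilibrium. \citet{biggar} derive complexity collapses, including $\NP=\RP$, from the tractability of particular families of convergent dynamics in known normal-form games. Our result concerns all learners, in a class where approximate equilibria are tractable. We use edge lengths to force players onto designated paths, as in \citet{ackermann}.

\section{Model and Preliminaries}
\label{sec:model}

\paragraph{Games and equilibrium quality.}
A game has $n$ players and a set $\mathcal E$ of $m$ resources. The strategy set $\mathcal P_i\subseteq2^{\mathcal E}$ of player $i$ is given by an explicit list or, in a \emph{network game}, as the set of paths between two nodes of a directed acyclic graph. Let $N\ge n+m$ be the length of this description. The latencies $c_e:\{1,\ldots,n\}\to[0,1]$ are unknown. They have \emph{degree $d$} if each agrees with a polynomial of degree at most $d$.

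In a pure profile $p$, the load $L_e(p)$ is the number of users of $e$, and player $i$ pays $C_i(p)=\sum_{e\in p_i}c_e(L_e(p))$. Two pure profiles are \emph{neighbors} if they differ in one player's strategy. Between neighbors, the change in that player's cost equals the change in the potential
\[
 \Phi(p)=\sum_{e\in\mathcal E}\sum_{\ell=1}^{L_e(p)}c_e(\ell)\in[0,nm].
\]
A mixed profile $x$ is a product distribution, and $x_{i,e}$ is the probability that $i$ uses $e$. Extending $C_i$ by expectation, we set
\[
 \Expl(x)=\max_i\max_{p_i\in\mathcal P_i}\bigl[C_i(x)-C_i(p_i,x_{-i})\bigr].
\]

\paragraph{Feedback and learners.}
In round $t$, a mixed profile $x^t$ is chosen on the basis of the past, and a pure profile is drawn from it. Each used resource independently draws a cost in $[0,1]$ from a distribution that depends only on the resource $e$ and its load $\ell$ and has mean $c_e(\ell)$. Its users observe the cost and the load.

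A \emph{centralized} learner is a randomized algorithm that knows the strategy sets, sees all observations, and outputs $x^t$ by listing rational probabilities for each player. A \emph{decentralized} learner consists of one algorithm per player, which knows the strategy sets and its own index but sees only that player's observations. A learner is \emph{efficient} if round $t$ takes time $\poly(N,t)$. Learners may depend on a fixed confidence parameter $\delta$.

\paragraph{Uniform rates.}
A learner has \emph{uniform exponent $\alpha$} on a class of games if for every $\delta\in(0,1)$ there is a polynomial $P$ such that, in every game of the class,
\begin{equation}
 \Prob\bigl(\Expl(x^t)\le P(N)\,t^{-\alpha}\text{ for all }t\ge1\bigr)\ge1-\delta.
 \label{eq:uniform}
\end{equation}
Thus a positive exponent means that, for all $\varepsilon$ simultaneously, play settles among the $\varepsilon$-equilibria within $\poly(N,1/\varepsilon)$ rounds. We also use a weaker notion. Call round $u$ \emph{exceptional} if $\Expl(x^u)>P(N)u^{-\alpha}$. A learner has \emph{exponent $\alpha$ with $t^\beta$ exceptions} if the event in~\eqref{eq:uniform} is replaced by the event that, for every $t$, at most $P(N)t^\beta$ of the first $t$ rounds are exceptional.

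\paragraph{The symmetric case.}
Suppose that the game is symmetric and that all latency increments exceed a known inverse polynomial. \citet[Appendix~B]{michou} show that their hidden iterates $y^t$ and the symmetric equilibrium $x^\star$ satisfy
\[
 \Prob\bigl(\exists\,t\ge T:\|y^t-x^\star\|_2^2\ge\varepsilon\bigr)\le CT^{-2/3}/\varepsilon
\]
for $T\ge2$, with $C=\poly(N)$. Their proof uses only the conditional means and boundedness of the observed costs, so it applies with noise. They also show that $\Expl(x^t)\le\poly(N)(\|y^t-x^\star\|_2+t^{-1/3})$. Taking $T=2^k$ and $\varepsilon=2Ck^22^{-2k/3}/\delta$, and summing over $k\ge1$, gives every uniform exponent $\alpha<1/3$.

\section{Hiding an Equilibrium}
\label{sec:structure}

An \emph{instance} is a graph whose vertex set $V$ is partitioned into $K$ cliques. A \emph{solution} is an independent set of size $K$. We use the following form of the theorem of \citet{valiant}.

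\begin{lemma}
\label{lem:vv}
If a randomized polynomial-time algorithm finds, with probability at least $1/3$, the solution of every instance that has exactly one, then $\NP=\RP$.
\end{lemma}
\begin{proof}
The theorem of \citet{valiant} is the same statement for satisfying assignments of Boolean formulas. Introducing a variable for each subformula gives a 3-CNF formula with the same number of satisfying assignments. Following \citet{fglss}, create a vertex for each clause and each assignment to its variables that satisfies it, and join inconsistent vertices. The clauses give the cliques, and solutions correspond bijectively to satisfying assignments.
\end{proof}

Fix $d\ge1$ and an instance with a unique solution $W$. We construct games with two parameters. The parameter $\eta$ tilts the costs toward $W$, and $\theta$ is the value that is difficult to observe.

\paragraph{Players.}
Each vertex $v$ is a player with strategies $\on$ and $\off$. There are also $d+1$ \emph{gates}. Gates $1,\ldots,d$ have strategies $\on$ and $\off$, and gate $0$ has strategies $A$, $B$, and $\off$. The $d+2$ gate strategies other than $\off$ are \emph{active}. With $n=|V|+d+1$, set
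\[
 h=\frac1{4|V|},\qquad \lambda=\frac h{4(d+1)},\qquad \kappa=\frac{\lambda}{16(n+d)^d}.
\]
Let $|\theta|\le\kappa/2$ and $0\le\eta\le h/4$. Put $\chi_v=-1$ for $v\in W$ and $\chi_v=1$ otherwise.

\paragraph{Resources.}
We rescale latencies to $[0,1]$ later. There are four kinds of resources.
\begin{enumerate}
\item For each edge $uv$, the $\on$ strategies of $u$ and $v$ share a resource with latency $\ell$.
\item For each vertex $v$ and active strategy $p$, the $\off$ strategy of $v$ and $p$ share a resource with latency $\lambda\ell$.
\item Strategy $A$ and the $\on$ strategies of gates $1,\ldots,d$ share one resource $s$, with latency
\[
 f_\theta(\ell)=\kappa(\ell+d)^d+\theta\prod_{r=1}^d(\ell-r).
\]
\item Each strategy $p$ has a private resource with latency $w_p\ell$. For a vertex $v$,
\[
 w_{v,\on}=1+\lambda(d+2)+\eta\chi_v,\qquad w_{v,\off}=1+\deg(v).
\]
The $\off$ strategy of a gate has weight $1+\lambda(2|V|-K+\frac12)$. Strategy $B$ has weight $1+f_0(d+1)$, and the other active strategies have weight $1$.
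\end{enumerate}
The coefficients of $(\ell+d)^d$ dominate those of $\prod_r(\ell-r)$ in absolute value. Hence the coefficients of $f_\theta$ lie between $1/2$ and $3/2$ times those of $f_0$, and $0<f_\theta(\ell)\le\lambda/8$ for $1\le\ell\le n$. The parameter $\theta$ has no effect at loads $1,\ldots,d$. When $\eta=0$, the game can be written down without knowing $W$.

For a mixed profile $x$, let $z_v$ be the probability that $v$ plays $\on$, and let $Z=\sum_vz_v$. Let $\Gamma\le d+1$ be the expected number of gates that play an active strategy. The cost of $\on$ minus the cost of $\off$ for vertex $v$ is
\begin{equation}
 D_v=\sum_{u\sim v}z_u-\lambda\Gamma+\eta\chi_v.
 \label{eq:vertex}
\end{equation}
For a gate, the cost of an active strategy $p$ minus the cost of $\off$ is
\begin{equation}
 D_p=\lambda\bigl(K-\tfrac12-Z\bigr)+\xi_p,\qquad 0\le\xi_p\le\lambda/8.
 \label{eq:gate}
\end{equation}
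Here $\xi_B=f_0(d+1)$, and for the other active strategies $\xi_p$ is the expected cost of using $s$.

Let $I(x)=\{v:z_v>h\}$. Call $x$ \emph{open} if $I(x)=W$ and $\sum_{v\in W}(1-z_v)\le1/4$. Set $b(x)=1$ if gate $0$ plays $A$ with at least the probability of $B$, and $b(x)=-1$ otherwise. These definitions do not involve $\theta$ or $\eta$.

\begin{proposition}
\label{prop:gadget}
There is $\Lambda_0=\poly(|V|)$ such that the following hold for all $\theta,\eta$ as above and every mixed profile $x$.
\begin{enumerate}
\item[(i)] If $x$ is not open, then $\max\{\Gamma,\eta^2\}\le\Lambda_0\Expl(x)$.
\item[(ii)] If $x$ is open, then $b(x)\theta\le\Lambda_0\Expl(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\varepsilon=\Expl(x)$ and $I=I(x)$. The left-hand sides are at most $d+1$, so we may assume $\varepsilon\le\min\{h^2/4,\lambda/16\}$. We repeatedly use the following fact: if some strategies of a player each cost at least $\Delta>0$ more than another of her strategies, then their total probability is at most $\varepsilon/\Delta$.

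Since $\lambda\Gamma\le h/4$ and $\eta\le h/4$, a vertex $u$ with a neighbor in $I$ has $D_u\ge h/2$. Therefore
\begin{equation}
 z_u\le2\varepsilon/h<h\qquad\text{whenever $u$ has a neighbor in $I$.}
 \label{eq:neighbor}
\end{equation}
Thus $I$ is independent, and either $|I|\le K-1$ or $I=W$.

\emph{Case 1: $|I|\le K-1$.} Here $Z\le K-1+|V|h=K-3/4$. By~\eqref{eq:gate}, every active strategy has $D_p\ge\lambda/4$, so $\lambda\Gamma\le4(d+1)\varepsilon$. If $\eta\le8(d+1)\varepsilon$, then (i) follows. Otherwise $\lambda\Gamma<\eta/2$. Every $u\notin W$ then has $D_u\ge\eta/2$, and hence $z_u\le2\varepsilon/\eta$. Choose $v\in W\setminus I$. This vertex plays $\off$ with probability at least $1/2$, and its neighbors lie outside $W$. Consequently,
\[
 2\varepsilon\ge-D_v\ge\eta-2|V|\varepsilon/\eta,
\]
which gives $\eta^2\le(2|V|+2)\varepsilon$.

\emph{Case 2: $I=W$ and $x$ is not open.} Some $v\in W$ has $1-z_v>1/(4K)\ge h$, so $-D_v\le\varepsilon/h$. Applying~\eqref{eq:neighbor} to the neighbors of $v$ gives
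\[
 \lambda\Gamma+\eta=-D_v+\sum_{u\sim v}z_u\le(2|V|+1)\varepsilon/h.
\]
This completes the proof of (i).

\emph{Case 3: $x$ is open.} Now $Z\ge K-1/4$, so every active strategy has $D_p\le-\lambda/8$. Each gate therefore plays $\off$ with probability at most $8\varepsilon/\lambda\le1/2$. If gates $1,\ldots,d$ all play $\on$, then $A$ costs $f_\theta(d+1)-f_0(d+1)=d!\,\theta$ more than $B$. Hence
\[
 |D_A-D_B-d!\,\theta|\le\frac{8d\varepsilon}{\lambda}\cdot\frac\lambda8=d\varepsilon.
\]
The more likely of $A$ and $B$ has probability at least $1/4$, so $b(x)(D_A-D_B)\le4\varepsilon$. Thus $d!\,b(x)\theta\le(d+4)\varepsilon$, proving (ii).
\end{proof}

Part (i) has two uses. Outside the open region, an approximate equilibrium rarely uses $s$. Moreover, once the required accuracy is well below $\eta^2$, every approximate equilibrium is open. Part (ii) says that no open profile is accurate for both signs of $\theta$. The same properties can be obtained in a network.

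\begin{theorem}
\label{thm:family}
Fix $d\ge1$. Given an instance with a unique solution $W$, one can compute in polynomial time a network game with latencies $c^{0,0}$ and a distinguished edge $s$, with the following properties for some $\Lambda=\poly(|V|)$. There are latencies $c^{\theta,\eta}$ on the same network, for $|\theta|\le1/\Lambda$ and $0\le\eta\le1/\Lambda$. There are also a set of \emph{open} mixed profiles and a sign $b(x)\in\{\pm1\}$, both independent of $(\theta,\eta)$, such that:
\begin{enumerate}
\item[(i)] Each $c_e^{\theta,\eta}$ is a polynomial of degree at most $d$ with nonnegative coefficients. On $\{1,\ldots,n\}$, its values lie in $[1/\Lambda,1/2]$, its increments are at least $1/\Lambda$, and
\[
 |c_e^{0,\eta}(\ell)-c_e^{0,0}(\ell)|\le\eta,\qquad
 |c_e^{\theta,\eta}(\ell)-c_e^{0,\eta}(\ell)|\le|\theta|\,\mathbf1\{e=s,\ \ell>d\}.
\]
\item[(ii)] A polynomial-time algorithm recovers $W$ from any open profile.
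\item[(iii)] If $x$ is not open, then $\max\{\sum_ix_{i,s},\eta^2\}\le\Lambda\Expl(x)$ under $c^{\theta,\eta}$.
\item[(iv)] If $x$ is open, then $b(x)\theta\le\Lambda\Expl(x)$ under $c^{\theta,\eta}$.
\end{enumerate}
\end{theorem}
The proof draws each strategy as a straight line and places the shared resources at crossings. It is given in Appendix~\ref{app:network}.

\section{Semi-Bandit Learning and Hardness}
\label{sec:learning}

We first give the two learning algorithms. We then use Theorem~\ref{thm:family} to show that the first cannot dispense with its oracle and that the exponent of the second cannot be improved. Finally, we consider guarantees weaker than~\eqref{eq:uniform}.

\subsection{Signaling and Learning Algorithms}
\label{sec:algorithms}

The algorithms do not require monotone latencies. They begin with a simplification. If $e$ belongs to every strategy of player $i$, delete it from her strategies and shift the argument of $c_e$ by one. The other users subtract the known shift from the loads they observe. This preserves all deviation gains and the degree. Afterward, each of the $n_e$ players who can use $e$ can also avoid it, so every load $0,\ldots,n_e$ occurs. An \emph{entry} is a pair $(e,\ell)$ with $1\le\ell\le n_e$. There are at most $nm$ entries.

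Call two players adjacent if they can use a common resource. The components of this graph are separate games, and we treat each with confidence parameter $\delta/n$. We may therefore assume that the graph is connected. All ties below are broken by a fixed rule, so players with the same data make the same choices.

\begin{lemma}[Signaling near equilibrium]
\label{lem:signal}
Let $p$ be a pure profile known to all players, and let $0<\gamma\le1$.
\begin{enumerate}
\item[(i)] If $k$ players each deviate from $p$ with probability at most $\gamma$ and the others follow $p$, then exploitability is at most $\Expl(p)+km\gamma$.
\item[(ii)] A designated player can send a bit to all players in $n\lceil\gamma^{-2}\log(n/\delta')\rceil$ rounds, with failure probability at most $\delta'$. Each of these rounds has exploitability at most $\Expl(p)+2m\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The realized profile differs from $p$ with probability at most $k\gamma$, and a deviation never gains more than $m$. This proves (i).

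For (ii), pass the bit along a spanning tree, one edge at a time. Consider a sender and a receiver who can both use $e$, and let all other players follow $p$. If the receiver does not use $e$ in $p$, she switches in each round with probability $\gamma$ to a strategy containing it. To send $0$, the sender follows $p$. To send $1$, she switches in each round with probability $\gamma$ to a strategy that reverses her use of $e$. The receiver decodes $1$ if she ever sees a number of other users of $e$ that differs from the number in $p$. This never happens for bit $0$. For bit $1$, it happens independently in each round with probability at least $\gamma^2$. A union bound over the tree edges completes the proof.
\end{proof}

Both algorithms run in phases $j=0,1,\ldots$, with
\[
 \gamma_j=2^{-j},\qquad \varepsilon_j=nm\gamma_j,\qquad \iota_j=\log\bigl(2nm(j+2)/\delta\bigr).
\]
Constants are chosen so that some estimate or transmission of phase $j$ fails with probability at most $\delta/(n(j+2)^2)$. We analyze the event that none fails. To keep the algorithms defined off this event, a player who cannot carry out an instruction plays a fixed strategy from then on. Phase $j$ is padded to at least $4^j$ rounds by repeating the profile used for signaling. Thus a round $t$ in phase $j$ has $j=O(\log(2t))$.

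\begin{algorithm}[t]
\caption{Elimination with load cuts}
\label{alg:cuts}
\begin{algorithmic}[1]
\STATE Let $S_0$ be the set of all pure profiles.
\FOR{$j=0,1,\ldots$}
\STATE For each $e$, compute the smallest load $l_e$ and the largest load $u_e$ of $e$ over $S_j$.
\STATE For each entry $(e,\ell)$ with $l_e<\ell\le u_e$, play a profile $p\in S_j$ with $L_e(p)=\ell$ for $\Theta(4^j\iota_j)$ rounds. One user of $e$ forms an $O(j+1)$-bit estimate $\widehat c_e(\ell)$ with error at most $\gamma_{j+1}$.
\STATE Broadcast the estimates by Lemma~\ref{lem:signal}, using a profile in $S_j$ and $\gamma=\gamma_j$.
\STATE Let $\widehat p$ minimize $\widehat\Phi(p)=\sum_e\sum_{\ell=l_e+1}^{L_e(p)}\widehat c_e(\ell)$ over $S_j$.
\STATE Set $S=\{p\in S_j:\widehat\Phi(p)\le\widehat\Phi(\widehat p)+2\varepsilon_{j+1}\}$.
\WHILE{for some $e$ and integer $\ell$, the set $\{L_e(p):p\in S\}$ misses $\ell$ but has elements on both sides of $\ell$}
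\STATE Keep only those $p\in S$ for which $L_e(p)$ and $L_e(\widehat p)$ lie on the same side of $\ell$.
\ENDWHILE
\STATE Set $S_{j+1}=S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal rate with an oracle]
\label{thm:oracle}
Algorithm~\ref{alg:cuts} is decentralized and takes time $\poly(N,t)$ in round $t$ given an $\NP$ oracle. In every congestion game, with probability at least $1-\delta$,
\[
 \Expl(x^t)=O\!\left(\frac{n^2m^{3/2}\log(2nmt/\delta)}{\sqrt t}\right)\qquad\text{for all }t\ge1.
\]
\end{theorem}
\begin{proof}
Let $\phi_j=\min_{p\in S_j}\Phi(p)$. We show by induction that $S_j$ is nonempty and has three properties.
\begin{enumerate}
\item[(a)] $\Phi(p)\le\phi_j+3\varepsilon_j$ for all $p\in S_j$.
\item[(b)] $\Phi(p')\ge\phi_j+\varepsilon_j$ whenever $p'\notin S_j$ has a neighbor in $S_j$.
\item[(c)] For each $e$, the set $\{L_e(p):p\in S_j\}$ is an interval of integers.
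\end{enumerate}
These hold for $j=0$. Suppose they hold for $j$, and write $\varepsilon=\varepsilon_{j+1}=\varepsilon_j/2$. By (c), the profiles needed for estimation exist, and Hoeffding's inequality gives the stated accuracy. A potential difference between members of $S_j$ involves only estimated entries, each at most once. Hence
\begin{equation}
 \bigl|[\widehat\Phi(p)-\widehat\Phi(p')]-[\Phi(p)-\Phi(p')]\bigr|\le nm\gamma_{j+1}=\varepsilon
 \qquad(p,p'\in S_j).
 \label{eq:differences}
\end{equation}
The profile $\widehat p$ is never removed, so $\phi_{j+1}\le\Phi(\widehat p)\le\phi_j+\varepsilon$. On $S_{j+1}$, the values of $\widehat\Phi$ differ by at most $2\varepsilon$, and~\eqref{eq:differences} gives (a). Property (c) is the stopping condition of the loop.

For (b), let $p'\notin S_{j+1}$ be a neighbor of $p\in S_{j+1}$. The loop did not remove $p'$, because the loads of neighbors differ by at most one and cannot lie on opposite sides of a missing integer. If $p'\notin S_j$, then $\Phi(p')\ge\phi_j+2\varepsilon\ge\phi_{j+1}+\varepsilon$. Otherwise $p'$ failed the test on $\widehat\Phi$, and~\eqref{eq:differences} gives $\Phi(p')\ge\Phi(\widehat p)+\varepsilon\ge\phi_{j+1}+\varepsilon$. This completes the induction.

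By (b), every neighbor of a member of $S_j$ has potential at least $\phi_j$. By (a), every member of $S_j$ therefore has exploitability at most $3\varepsilon_j$. With Lemma~\ref{lem:signal}, all rounds of phase $j$ have exploitability at most $5nm2^{-j}$. A phase broadcasts $O(nm(j+1))$ bits, so a round $t$ in phase $j$ satisfies $t=O(n^2m(j+1)4^j\iota_j)$. Solving for $2^{-j}$ gives the rate.

Finally, each pass through the loop shortens the range of some load, so there are at most $nm$ passes. Every set that occurs is described by load intervals and at most $j+1$ explicit inequalities. Deciding whether it contains a profile with a given load, or with $\widehat\Phi$ below a given value, is in $\NP$. Binary search and prefix search produce the required profiles.
\end{proof}

The exponent $1/2$ is optimal even for one player~\citep{liu}. Without an oracle, the players can sample loads near the current one and extrapolate.

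\begin{theorem}[Polynomial latencies]
\label{thm:degree}
For each $d\ge1$ there is an efficient decentralized learner such that, in every game with latencies of degree $d$, with probability at least $1-\delta$,
\[
 \Expl(x^t)=O_d\!\left(m\Bigl(\frac{n^{2d+1}m\log(2nmt/\delta)}{t}\Bigr)^{1/(d+3)}\right)\qquad\text{for all }t\ge1.
\]
\end{theorem}

A latency of degree $d$ is determined by $d+1$ values. On an unused resource, observing the last of them requires $d+1$ simultaneous deviations. If each has probability $\gamma$, this occurs once in $\gamma^{-(d+1)}$ rounds. Accuracy $\gamma$ requires $\gamma^{-2}$ observations, and hence $\gamma^{-(d+3)}$ rounds. Appendix~\ref{app:degree} contains the proof.

\subsection{Hardness of Last-Iterate Convergence}

\begin{theorem}[Hardness]
\label{thm:hard}
Fix $d\ge1$, $\frac1{d+3}<\alpha\le\frac12$, and $0\le\beta<2\alpha$. Suppose that an efficient centralized learner has exponent $\alpha$ with $t^\beta$ exceptions on network games whose latencies are strictly increasing polynomials of degree at most $d$ with nonnegative coefficients. Then $\NP=\RP$.
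\end{theorem}

A uniform exponent is a special case of the hypothesis. By Theorem~\ref{thm:family}(i), the conclusion also holds if the learner is given a positive lower bound on the latency increments and its constants depend polynomially on the inverse of this bound, as in \citet{michou}.

The threshold arises as follows. While the learner stays outside the open region, it observes $\theta$ in round $t$ with probability about $t^{-(d+1)\alpha}$. Entering the region safely at time $t$ requires knowing $\theta$ to within $t^{-\alpha}$, which takes $t^{2\alpha}$ observations. When $1-(d+1)\alpha<2\alpha$, the learner never collects that many. It must therefore enter during an initial period of polynomial length, and we choose $\eta$ too small to be detected in that period. Appendix~\ref{app:hard} gives the proof.

\begin{theorem}[Complexity of last-iterate learning]
\label{thm:main}
The following are equivalent.
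\begin{enumerate}
\item[(i)] $\NP=\RP$.
\item[(ii)] Some efficient decentralized learner has every uniform exponent $\alpha<1/2$ on all congestion games.
\item[(iii)] Some efficient centralized learner has a positive uniform exponent on network games with strictly increasing latencies.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and run Algorithm~\ref{alg:cuts} with confidence parameter $\delta/2$. Each player answers her $k$th oracle query by a randomized polynomial-time algorithm with error at most $\delta/(4nk^2)$. All answers are correct with probability at least $1-\delta/2$, so Theorem~\ref{thm:oracle} gives (ii). A centralized learner can simulate a decentralized one, so (ii) implies (iii). Given (iii), decrease the exponent $\alpha$ to at most $1/2$, choose $d$ with $1/(d+3)<\alpha$, and apply Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Exceptional Rounds and Moments}

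The bound $2\alpha$ on the exponent of exceptions in Theorem~\ref{thm:hard} cannot be increased.

\begin{proposition}
\label{prop:exceptions}
If $0<\alpha<1/2$ and $\beta>2\alpha$, then an efficient decentralized learner has exponent $\alpha$ with $t^\beta$ exceptions on all congestion games.
\end{proposition}
The proof is in Appendix~\ref{app:degree}. Hardness also extends to guarantees stated one round at a time, provided that they control a sufficiently high moment.

\begin{corollary}
\label{cor:moments}
Suppose that, for some $k\ge1$ and $\zeta>0$, an efficient centralized learner satisfies $\Exp[\Expl(x^t)^k]\le\poly(N)\,t^{-1-\zeta}$ for every $t$ in all network games with strictly increasing latencies. Then $\NP=\RP$.
\end{corollary}
\begin{proof}
Let $\alpha=\zeta/(2k)$. By Markov's inequality,
\[
 \Prob\bigl(\Expl(x^t)>P(N)t^{-\alpha}\bigr)\le\poly(N)\,P(N)^{-k}t^{-1-\zeta/2}.
\]
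For a suitable polynomial $P$, these probabilities sum to at most $\delta$. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
\label{rem:expectation}
Corollary~\ref{cor:moments} covers a $t^{-1/3}$ rate in $L^4$. It does not cover that rate in expectation, because a coordinator can hide rare excursions at random times. In the learner of Proposition~\ref{prop:exceptions}, take $\alpha=1/3$, omit the broadcasts, and let the estimates of phase $j$ fail with probability at most $2^{-j}$. Place the $\poly(N)(j+1)4^j$ measurement rounds uniformly at random among the other $8^j$ rounds of the phase. Each round of phase $j$ then has expected exploitability at most $\poly(N)(j+1)2^{-j}$, which is $\widetilde O(t^{-1/3})$, although play need not converge at all.
\end{remark}

\section{Discussion and Limitations}

Finding an approximate equilibrium and remaining near equilibrium while learning are different computational tasks in congestion games. The first is solved by local improvement. The second requires a learner to anticipate where small, still undetected cost differences may force it to go, and this is as hard as $\NP$ search. The convexity found by \citet{michou} removes this difficulty in symmetric games. Unless $\NP=\RP$, no efficiently computable regularizer can do so in general.

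The lower bound needs noise, since a coordinator who sees exact costs learns every entry in $nm$ rounds. It concerns bounds that are polynomial in the size of the game, and it does not exclude asymptotic rates with exponential or instance-dependent constants. Its proof uses one small constant $\delta$, which depends on $d$, $\alpha$, and $\beta$. Our algorithms are cooperative protocols. They use observed loads and knowledge of all strategy sets, and we claim no regret bound against players who ignore them. Finally, the hard networks have many origin--destination pairs. We do not know whether two populations of identical players already suffice.

\clearpage
\appendix

\section{From Explicit Strategies to Networks}
\label{app:network}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Number the players of Section~\ref{sec:structure} from $1$ to $n$. Represent each strategy of player $i$ by a line in the plane with slope $i$ and a nonnegative integer intercept. The $d+1$ strategies that use $s$ receive intercept $0$. Add the other lines one at a time, each distinct from the earlier lines and avoiding their crossing points. Only $O(n^2)$ intercepts are forbidden at each step, so all intercepts can be taken to be $O(n^2)$.

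Place $s$ at the origin. Every other shared resource belongs to two strategies of different players, and we place it at the crossing of their lines. No two strategies share more than one resource. Thus the marked points are distinct, and each lies on exactly the lines that use its resource.

Let $X$ be one more than the largest intercept, and restrict the lines to abscissae in $[-X,X]$. All crossings lie strictly inside this strip. Their abscissae are rational with denominators less than $n$. Hence consecutive marked points or endpoints on a line are at horizontal distance at least $1/n^2$. Let $y_p^-$ and $y_p^+$ be the heights of the left and right endpoints of line $p$. Their absolute values are less than $Y=(n+1)X$.

\paragraph{The network.}
Replace each marked point by a directed edge with the latency of its resource. Along each line, join consecutive marked points and endpoints by \emph{connector} edges directed to the right. Give each player her own origin, with an \emph{entry} edge to the left endpoint of each of her lines. Give her also her own destination, with an \emph{exit} edge from each of the right endpoints. The resulting graph is acyclic. With a parameter $\omega$, the new edges have latencies
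\begin{align*}
 &\omega i^2\Delta+(\ell-1) &&\text{for a connector of slope $i$ and width $\Delta$,}\\
 &2\omega i(Y+y_p^-)+w_p+(\ell-1) &&\text{for the entry edge of line $p$ of player $i$,}\\
 &2\omega i(Y-y_p^+)+(\ell-1) &&\text{for the exit edge of that line.}
\end{align*}
Let $U=\poly(|V|)$ bound the sum of all latencies at load $n$ when the $\omega$ terms are omitted, for all admissible $\theta$ and $\eta$. Set $\omega=n^2(U+1)$.

Consider a path of player $i$ whose connectors have slopes $j_r$ and widths $\Delta_r$. Its total width is $2X$ and its total rise is $\sum_rj_r\Delta_r$. Its $\omega$ terms therefore sum to
\[
 \omega\Bigl[\sum_r(j_r^2-2ij_r)\Delta_r+4iY\Bigr]
 =\omega\sum_r(j_r-i)^2\Delta_r+\omega(4iY-2i^2X).
\]
The last term is the same for all her paths, and the cost apart from the $\omega$ terms lies in $[0,U]$. Call a path \emph{intended} if it follows one of her lines. Her lines are parallel, so every other path contains a connector with $j_r\ne i$. Such a path costs at least $\omega/n^2-U=1$ more than any intended path, whatever the opponents do.

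\paragraph{Approximate equilibria.}
Let $x$ be a mixed profile in the network, with $\Expl(x)=\varepsilon$. Each player uses unintended paths with probability at most $\varepsilon$. Move this probability to $\off$, and regard the result as a profile $\bar x$ of the explicit game.

If all opponents use intended paths, then an intended path costs the same as the corresponding explicit strategy, up to the player's additive constant. After subtracting that constant, its expected cost under $x$ is therefore within $nU\varepsilon$ of the explicit cost under $\bar x$. The moved probability contributes at most $U\varepsilon$ to a deviation gain. Hence
\[
 \Expl(\bar x)\le(1+2nU+U)\varepsilon,\qquad \sum_ix_{i,s}\le\Gamma(\bar x)+n\varepsilon.
\]
Declare $x$ open if $\bar x$ is open, and set $b(x)=b(\bar x)$. For open $x$ we have $W=I(\bar x)$, which proves (ii). Proposition~\ref{prop:gadget} gives (iii) and (iv) for the unscaled latencies.

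Finally, divide all latencies by a common factor $M=\poly(|V|)$, with $M\ge n^d$ large enough that all values are at most $1/2$. This divides exploitability by $M$. All coefficients are nonnegative, and all values and increments are at least an inverse polynomial. The parameter $\eta$ occurs only in the constants $w_p$. The parameter $\theta$ occurs only in $f_\theta$, multiplied by $\prod_r(\ell-r)\in[0,n^d]$, which vanishes for $1\le\ell\le d$. A sufficiently large polynomial $\Lambda$ now satisfies all four claims.
\end{proof}

\section{Proof of the Hardness Theorem}
\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Increasing $\beta$ weakens the hypothesis. Since $1-(d+1)\alpha<2\alpha$, we may assume
\[
 \max\{0,1-(d+1)\alpha\}<\beta<2\alpha\le1.
\]
Choose constants $q>1$ and $\zeta$ with $q\beta/2<\zeta<\alpha$, and an integer $J$ with $\alpha q^J>2$. Run the learner with $\delta=1/(8J+4)$.

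Take an instance with a unique solution $W$, and consider the games of Theorem~\ref{thm:family} with Bernoulli costs. They have the same strategy sets, so the learner receives the same input in all of them. Let $P\ge1$ be the value of the polynomial in its guarantee, and write $\Prob_{\theta,\eta}$ for the law of play. Set
\[
 Q=5P+(\Lambda P)^{d+1}/\beta,\qquad \rho=2^{-1/\beta}.
\]
For an integer $T$, define
\[
 \eta=1/T,\qquad T_j=T^{q^j}\quad(0\le j\le J),\qquad \theta_j=T_{j-1}^{-\zeta}\quad(1\le j\le J).
\]
Choose $T$ large enough that $T^\zeta\ge\Lambda$, which makes these parameters admissible, and that
\begin{align}
 2\Lambda P\,T_J^{-\alpha}&<\eta^2, & T_J/2-1&>5PT_J^\beta,\label{eq:force}\\
 T^{\alpha-\zeta}&>\Lambda P\rho^{-\alpha},\label{eq:penalty}\\
 2\Lambda Q\,T^{q\beta-2\zeta}&\le\delta^2, & 2\Lambda m/T&\le\delta^2.\label{eq:information}
\end{align}
Each condition holds once a fixed positive power of $T$ exceeds a polynomial in $|V|$. We can therefore take $T=\poly(|V|)$.

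We use the inequality $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$. For the means in our games, it gives
\begin{equation}
 \mathrm{KL}\bigl(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\bigr)\le2\Lambda(a-a')^2.
 \label{eq:kl}
\end{equation}

Let $O_t$ count the open profiles among $x^1,\ldots,x^t$. Let $\pi_u$ be the probability that a profile drawn from $x^u$ puts more than $d$ players on $s$. Define
\[
 \tau=\min\{t:O_t>4Pt^\beta\},\qquad
 \sigma=\min\Bigl\{t:\sum_{u\le t}\pi_u>Qt^\beta\Bigr\},
\]
with $\min\varnothing=\infty$. Whether $\tau=t$ or $\sigma=t$ is determined by $x^1,\ldots,x^t$, and so is known before the outcome of round $t$.

\paragraph{Step 1: The tilt forces open profiles.}
Work under $\Prob_{0,\eta}$, on the event that the learner's guarantee holds. By Theorem~\ref{thm:family}(iii) and the first inequality in~\eqref{eq:force}, every nonexceptional round in $(T_J/2,T_J]$ is open. There are at least $T_J/2-1-PT_J^\beta>4PT_J^\beta$ such rounds, so $\tau\le T_J$.

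If round $u$ is neither open nor exceptional, then independence across players and Theorem~\ref{thm:family}(iii) give
\[
 \pi_u\le\Bigl(\sum_ix^u_{i,s}\Bigr)^{d+1}\le(\Lambda P)^{d+1}u^{-(d+1)\alpha}\le(\Lambda P)^{d+1}u^{\beta-1}.
\]
For $t<\tau$, at most $5Pt^\beta$ of the first $t$ rounds are open or exceptional. Since $\sum_{u\le t}u^{\beta-1}\le t^\beta/\beta$, we obtain $\sum_{u\le t}\pi_u\le Qt^\beta$. Thus
\begin{equation}
 \Prob_{0,\eta}(\tau\le T_J,\ \tau\le\sigma)\ge1-\delta.
 \label{eq:enters}
\end{equation}

\paragraph{Step 2: Late entry is unlikely.}
For $1\le j\le J$, let
\[
 E_j=\{T_{j-1}<\tau\le T_j,\ \tau\le\sigma\}.
\]
On this event, minimality of $\tau$ gives $O_{\lfloor\rho\tau\rfloor}\le4P(\rho\tau)^\beta=2P\tau^\beta$. Hence more than $2P\tau^\beta$ rounds in $(\rho\tau,\tau]$ are open. For $b\in\{\pm1\}$, let $E_j^b\subseteq E_j$ be the event that more than $P\tau^\beta$ of these rounds have $b(x^u)=b$. Then $E_j=E_j^{+1}\cup E_j^{-1}$.

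In the game with parameters $(b\theta_j,\eta)$, Theorem~\ref{thm:family}(iv) and~\eqref{eq:penalty} show that each round counted in $E_j^b$ satisfies
\[
 \Expl(x^u)\ge\theta_j/\Lambda>P(\rho T_{j-1})^{-\alpha}\ge Pu^{-\alpha}.
\]
So $E_j^b$ violates the learner's guarantee in that game, and $\Prob_{b\theta_j,\eta}(E_j^b)\le\delta$.

Consider the transcript consisting of the learner's random bits and the sampled strategies and costs of the rounds $u$ with $u<\sigma$ and $u\le T_j$. It determines $x^u$ for all $u\le\min\{\sigma,T_j\}$, and hence determines whether $E_j^b$ occurs. Given the past, the outcome of a round has the same law under $\Prob_{0,\eta}$ and $\Prob_{b\theta_j,\eta}$, except for the cost of $s$ at loads above $d$. By the chain rule and~\eqref{eq:kl}, the divergence between the two laws of the transcript is at most
\[
 2\Lambda\theta_j^2\,\Exp_{0,\eta}\Bigl[\sum_{u<\sigma,\ u\le T_j}\pi_u\Bigr]
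 \le2\Lambda\theta_j^2QT_j^\beta
 =2\Lambda Q\,T_{j-1}^{q\beta-2\zeta}\le\delta^2.
\]
Pinsker's inequality gives $\Prob_{0,\eta}(E_j^b)\le2\delta$. Summing over $j$ and $b$ and using~\eqref{eq:enters}, we conclude that
\[
 \Prob_{0,\eta}(\tau\le T)\ge1-(4J+1)\delta.
\]

\paragraph{Step 3: Removing the tilt.}
By~\eqref{eq:kl} and~\eqref{eq:information}, the divergence between $\Prob_{0,\eta}$ and $\Prob_{0,0}$ on the learner's random bits and the first $T$ rounds is at most $2\Lambda m\eta^2T\le\delta^2$. Another application of Pinsker's inequality gives
\[
 \Prob_{0,0}(\tau\le T)\ge1-(4J+2)\delta=\tfrac12.
\]
If $\tau\le T$, then one of $x^1,\ldots,x^T$ is open.

The game with latencies $c^{0,0}$ can be computed from the instance alone. Simulate the learner in this game for $T$ rounds, apply the algorithm of Theorem~\ref{thm:family}(ii) to every profile, and return any output that is a solution. Sampling the rational probabilities with fair coins, to total error at most $1/6$, takes polynomial time. This procedure finds $W$ with probability at least $1/3$, and Lemma~\ref{lem:vv} gives $\NP=\RP$.
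\end{proof}

\section{Learning without an Oracle}
\label{app:degree}

We use the conventions of Section~\ref{sec:algorithms}. Both learners begin phase $j$ with a common pure profile $p^j$ satisfying
\begin{equation}
 \Expl(p^j)\le3m\gamma_j.
 \label{eq:base}
\end{equation}
Any profile serves as $p^0$. During phase $j$, the players obtain common estimates in $[0,1]$ of all entries, each with error at most $\gamma_{j+1}$. Every player then simulates best responses in the estimated game for as long as one of them gains more than $m\gamma_{j+1}$. The estimated potential lies in $[0,nm]$, so this takes at most $n2^{j+1}=\poly(N,t)$ steps. Estimation changes a deviation gain by at most $2m\gamma_{j+1}$. The final profile $p^{j+1}$ therefore satisfies~\eqref{eq:base} for $j+1$. It remains to describe how the estimates are obtained.

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
For each resource $e$ with $n_e\ge1$, choose $\min\{d+1,n_e\}$ consecutive integers in $[1,n_e]$ that include $\max\{1,L_e(p^j)\}$. Each chosen load $\ell$ satisfies $|\ell-L_e(p^j)|\le d+1$. We measure these entries one at a time.

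To measure $(e,\ell)$, designate $|\ell-L_e(p^j)|$ players whose joining or leaving $e$ produces load $\ell$. In each round, each of them makes this change with probability $\gamma_j$, and all other players follow $p^j$. The observer is a player who uses $e$ when all the changes occur. She records the cost whenever she sees load $\ell$, which happens with probability at least $\gamma_j^{d+1}$ per round. By the Chernoff and Hoeffding bounds,
\[
 O_d\bigl(n^{2d}\gamma_j^{-(d+3)}\iota_j\bigr)
\]
rounds give an estimate with error at most $\gamma_{j+1}/((d+1)n^d)$, including rounding to $O_d(j+\log(2n))$ bits. The estimates are broadcast by Lemma~\ref{lem:signal}, using $p^j$ and $\gamma=\gamma_j$.

If $n_e\le d+1$, all entries of $e$ have been measured. Otherwise, interpolate through the $d+1$ estimates and clip the values to $[0,1]$. The nodes are distinct integers in $[1,n]$, so each Lagrange basis polynomial has absolute value at most $n^d$ on $[1,n]$. Every entry thus has error at most $\gamma_{j+1}$.

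By~\eqref{eq:base} and Lemma~\ref{lem:signal}, exploitability in phase $j$ is at most $(d+4)m2^{-j}$. Counting measurements and broadcasts, a round $t$ in that phase satisfies $t=O_d(n^{2d+1}m2^{(d+3)j}\iota_j)$. Solving for $2^{-j}$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exceptions}]
By increasing $\alpha$ slightly, we may assume that it is rational. In phase $j$, play $p^j$ for $\lceil2^{j/\alpha}\rceil$ rounds. Then measure each entry $(e,\ell)$ by playing any pure profile with load $\ell$ on $e$, and broadcast the estimates by Lemma~\ref{lem:signal}. Measurements and broadcasts take $O(n^2m(j+1)4^j\iota_j)$ rounds.

Since $1/\alpha>2$, a round $t$ in phase $j$ satisfies
\[
 2^{(j-1)/\alpha}\le t\le\poly(N)\,2^{j/\alpha}.
\]
By the upper bound and~\eqref{eq:base}, the rounds in which $p^j$ is played have exploitability at most $\poly(N)\,t^{-\alpha}$. By the lower bound, the number of other rounds up to time $t$ is at most $\poly(N)\,t^{2\alpha}\log^2(2t)\le\poly(N)\,t^\beta$.
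\end{proof}

\end{document}
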